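\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\tV}{\tilde{V}}
\newcommand{\tY}{\tilde{Y}}

\title{Infinite-Slope Cooperation Benefits in Primitive Relay Channels without a Capacity Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies the primitive relay channel, or relay channel with orthogonal receiver components, with a cooperation facilitator (CF) of rate $C_{CF}$. Kosut, Effros, and Langberg gave conditions under which a CF improves a particular achievable rate with infinite slope at $C_{CF}=0$. Their result concerns capacity only when that rate is known to be optimal. We prove infinite slope for the capacity itself. For a finite-alphabet channel with full support or conditionally independent outputs, the slope is infinite whenever the no-cooperation capacity lies strictly between the partial-decode-forward rate and the broadcast bound. A version for all finite-alphabet channels contains the earlier theorem. For Cover's discrete symmetric channel, and for binary symmetric and Gaussian channels with independent noises, the slope is infinite if and only if the cut-set bound is loose without cooperation. We also determine when the slope is infinite in finite-alphabet diamond networks with identical independent relay channels and equal bit-pipes.
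\end{abstract}

\section{Introduction}

A designer who can add one low-rate link to a network would like to know whether that link is worth much more than its own rate. For the multiple-access channel it often is. Noorzad, Effros, and Langberg \cite{NEL} showed that, for a broad class of such channels, a cooperation facilitator (CF) that coordinates the encoders at rate $C_{CF}$ raises the sum-capacity with infinite slope at $C_{CF}=0$. Their proof perturbs an optimal input distribution. An argument of this kind starts from a capacity formula, and for most networks no formula is known.

Kosut, Effros, and Langberg \cite{KEL} met this obstacle when they brought the CF to relay networks. For the relay channel with orthogonal receiver components, they gave conditions under which the partial-decode-forward/compress-forward rate is improved with infinite slope. This settles the question for certain modulo-sum channels whose capacity is known \cite{ARY}. As they point out \cite[Remark~2]{KEL}, without a matching converse their conclusion might only reflect a suboptimal starting rate. The question therefore remained open for erasure, binary symmetric, and Gaussian relay channels with independent noises.

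We remove the need for a matching converse by perturbing an arbitrary code. In our scheme, the CF decodes the message and redraws a small random fraction of the relay's symbols from the channel law. The relay then forwards the description it would have produced from the redrawn sequence. This description is exactly as useful to the decoder as the original, but it says less about the noise that the relay actually saw, and so it is cheaper to send. If the original code spends a positive rate describing that noise, the saving can exceed the cooperation rate by any factor, uniformly in the blocklength. If it does not, its rate obeys a single-letter bound, which for the discrete channels just mentioned is the partial-decode-forward rate.

Section~\ref{sec:setup} gives the model. Section~\ref{sec:relay} presents the achievability result and the conditions for infinite slope, followed by examples in which the conditions are exact. Section~\ref{sec:diamond} treats symmetric diamond networks with $N$ relays and bit-pipes. Proofs are in the appendices.

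\section{Problem Setup}\label{sec:setup}

\emph{Notation}: We write $[k]=\{1,\dots,k\}$, $x^n=(x_1,\dots,x_n)$, and $x_T=(x_i)_{i\in T}$. For a number $p$, $H(p)$ is the binary entropy. Alphabets are finite except in the Gaussian result, Thm.~\ref{thm:gaussian}.

We use the model of \cite[Sec.~III]{KEL}. A memoryless broadcast channel $p(y_1,y_r|x)$ delivers $Y_1$ to the decoder and $Y_r$ to a relay, which has a bit-pipe of rate $C_0$ to the decoder. An $(n,R)$ code consists of
\begin{itemize}
\item an encoder, mapping a uniform message in $[2^{nR}]$ to $X^n$,
\item a CF, mapping $(Y_1^n,Y_r^n)$ to $K\in[2^{nC_{CF}}]$,
\item a relay, mapping $(Y_r^n,K)$ to $J\in[2^{nC_0}]$,
\item a decoder, estimating the message from $(Y_1^n,J,K)$.
\end{itemize}
Let $F(C_0,C_{CF})$ be the capacity under vanishing average error probability. For fixed $C_0$, write $C(C_{CF})=F(C_0,C_{CF})$. The function $F$ is non-decreasing, and it is concave by time-sharing. Hence
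\[
C'(0)=\lim_{\delta\downarrow0}\frac{C(\delta)-C(0)}{\delta}=\sup_{\delta>0}\frac{C(\delta)-C(0)}{\delta}.
\]

\emph{Main question} \cite{KEL}: Which networks have $C'(0)=\infty$?

One obstruction is the cut-set bound
\begin{equation}\label{cutset}
C(C_{CF})\le\max_{p(x)}\min\{I(X;Y_1,Y_r),\ I(X;Y_1)+C_0+C_{CF}\}.
\end{equation}
If it is tight at $C_{CF}=0$, then $C'(0)\le1$. Define the direct-link capacity, the broadcast bound, and the critical link rate by
\[
C_d=\max_{p(x)}I(X;Y_1),\qquad C_{BC}=\max_{p(x)}I(X;Y_1,Y_r),\qquad C_0^*=\min\{a:F(a,0)=C_{BC}\}.
\]
The minimum exists because $F(\log|\mathcal Y_r|,0)=C_{BC}$ and because $F(\cdot,0)$ is continuous, by concavity and \eqref{cutset}. By concavity, $F(\cdot,0)$ is strictly increasing on $[0,C_0^*]$.

\section{Relay Channel with Orthogonal Receiver Components}\label{sec:relay}

\subsection{Main Achievability Result}

Applied to blocks of length $n$, the partial-decode-forward/compress-forward bound of \cite{CEG}, in the form of \cite[Remark~1]{KEL}, states that $R\le C(0)$ if
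\begin{align}
nR&\le I(U;Y_r^n)+I(X^n;Y_1^n,V|U),\label{pdc1}\\
nR&\le\min\{I(U;Y_1^n),I(U;Y_r^n)\}+I(X^n;Y_1^n|U)+n(C_0-w)\label{pdc2}
\end{align}
for some $p(u,x^n)$ and $p(v|u,y_r^n)$, where
\[
w=\tfrac1n I(Y_r^n;V|U,X^n,Y_1^n).
\]
We call $w$ the \emph{compression penalty}. It is the part of the link rate spent describing the relay's noise. These rates approach $C(0)$ as $n$ grows (see Appendix~\ref{app:slope}), so it is essential that $h_0$ below does not depend on $n$.

\begin{theorem}\label{thm:achievability}
For all $\eta,w_0>0$ there exists $h_0\in(0,w_0]$, depending only on $\eta$, $w_0$, and $|\mathcal Y_r|$, with the following property. If $R$ satisfies \eqref{pdc1}--\eqref{pdc2} for some $n$ and some distribution with $w_0\le w\le C_0$, then
\[
F(C_0-h_0,\ \eta h_0)\ge R.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:achievability}.
\end{IEEEproof}

Thus each bit sent by the CF replaces $1/\eta$ bits on the relay link.

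\begin{remark}
The redrawing operation in the proof is the Markov semigroup that Liu and \"Ozg\"ur \cite{LO} use for relay converses. Here it serves as a coding operation. The main difficulty is that the codeword symbols may be strongly dependent given $Y_r^n$. We handle this by restricting to a random set of positions on which the dependence is weak. That idea comes from the pinning lemma \cite{Montanari,RT} and from Austin's control of dual total correlation by discarding coordinates \cite[Lemma~3.7]{Austin}. We prove the version that we need.
\end{remark}

\subsection{Conditions for Infinite Slope}

Define the single-letter quantity
\begin{equation}\label{RD}
R_D=\max\Big[I(X;Y_1)+\min\{C_0,\ I(U;Y_r)-I(U;Y_1)\}\Big],
\end{equation}
where the maximum is over $p(x)p(y_1,y_r|x)p(u|x,y_1,y_r)$ with $|\mathcal U|\le|\mathcal X||\mathcal Y_1||\mathcal Y_r|+2$ and
\begin{equation}\label{double_markov}
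I(U;Y_1|X,Y_r)=I(U;Y_r|X,Y_1)=0.
\end{equation}

\begin{theorem}\label{thm:slope}
Consider any finite-alphabet relay channel with orthogonal receiver components.
\begin{enumerate}
\item If $R_D<C(0)<C_{BC}$, then $C'(0)=\infty$.
\item If $R<C_{BC}$ satisfies \eqref{pdc1}--\eqref{pdc2} for some $n$ and some distribution with $w>0$, then
\[
\lim_{C_{CF}\to0}\frac{C(C_{CF})-R}{C_{CF}}=\infty.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:slope}.
\end{IEEEproof}

Statement 1 is our main result. To apply it, one needs any achievable rate above $R_D$ and any converse below $C_{BC}$. The two need not meet.

\begin{remark}
Statement 2 with $n=1$ contains \cite[Thm.~2]{KEL}, which reaches the same conclusion under two hypotheses. The first, $I(X;Y_1,V|U)<I(X;Y_1,Y_r|U)$, implies $R<C_{BC}$. The second is that no $\lambda\in[0,1]$ and function $\gamma$ satisfy
\[
\gamma(u,x,y_1,y_r)\,p(v|u,x,y_1)=p(v|u,y_1)^\lambda p(v|u,y_r)^{1-\lambda}
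\]
on the support of the joint distribution. This implies $w>0$, since otherwise $\lambda=0$, $\gamma=1$ is a solution. The second hypothesis always fails when $V$ is a function of $(U,Y_r)$, whereas $w$ can be positive in that case.
\end{remark}

For many channels, $R_D$ is the partial-decode-forward rate \cite{CEG,Kim}
\[
R_{PD}=\max_{p(u,x)}\min\{I(U;Y_r)+I(X;Y_1|U),\ I(X;Y_1)+C_0\}.
\]
Call a channel \emph{connected} if, for each $x$, the pairs $(y_1,y_r)$ with $p(y_1,y_r|x)>0$ are the edges of a connected bipartite graph, ignoring isolated vertices. All full-support channels and all channels of the form $p(y_1|x)p(y_r|x)$ are connected. Let
\[
C_{pd}=\max_{p(u,x)}\,[I(U;Y_r)+I(X;Y_1|U)].
\]

\begin{corollary}\label{cor:connected}
For a connected channel, $R_D=R_{PD}$. Hence either $C(0)\in\{R_{PD},C_{BC}\}$ or $C'(0)=\infty$. If, in addition, one input distribution $p(x)$ attains both $C_d$ and $C_{pd}$, then the following are equivalent:
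\begin{enumerate}
\item $C'(0)=\infty$;
\item the cut-set bound \eqref{cutset} is not tight at $C_{CF}=0$;
\item $C_{pd}-C_d<C_0<C_0^*$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:connected}.
\end{IEEEproof}

\begin{remark}
The quantity $R_D$ is the upper bound of El Gamal, Gohari, and Nair \cite[Prop.~1]{EGN}, restricted to auxiliaries with zero penalty. They observe in \cite[Remark~10]{EGN} that this restriction gives partial decode-forward for conditionally independent outputs. Our single-letterization is of the same kind as theirs. The use of a vanishing penalty in relay converses goes back to Zhang \cite{Zhang}.
\end{remark}

\begin{remark}
We do not decide the Main Question for every channel that has $C(0)\le R_D$ and a loose cut-set bound. Example~\ref{ex:finite} shows that the slope can be finite there. We also do not determine the order of growth of $C(C_{CF})-C(0)$, or rule out a jump at zero.
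\end{remark}

\subsection{Example Relay Channels}

Finding $C_0^*$ is Cover's problem, and we use the following case of its solution by Liu \cite[Thms.~1 and~2]{Liu}. Suppose the outputs are conditionally independent, and that either the two component channels are identical or $p(y_1|x)>0$ everywhere. Take an input achieving $C_{BC}$. If distinct letters $y_r$ give distinct distributions $p(y_1|y_r)$, then $C_0^*=H(Y_r|Y_1)$.

\begin{example}
In Cover's symmetric channel, $Y_1$ and $Y_r$ are independent and identically distributed given $X$. Then $I(U;Y_r)+I(X;Y_1|U)=I(X;Y_1)$, so Corollary~\ref{cor:connected} gives $C'(0)=\infty$ if and only if $0<C_0<C_0^*$. For two binary erasure channels with erasure probability $p\in(0,1)$, this reads
\[
0<C_0<H(p)+p(1-p).
\]
This answers the Main Question for \cite[Example~2]{KEL} at every link rate.
\end{example}

\begin{example}
Let $Y_1$ and $Y_r$ be the outputs of independent binary symmetric channels with crossover probabilities $p_1,p_r\in(0,\frac12)$. One channel is a degraded version of the other, so $C_{pd}=1-H(\min\{p_1,p_r\})$, and the uniform input attains both $C_d$ and $C_{pd}$. Therefore $C'(0)=\infty$ if and only if
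\[
\max\{0,H(p_1)-H(p_r)\}<C_0<H(p_1+p_r-2p_1p_r).
\]
\end{example}

The next example shows that the equivalence in Corollary~\ref{cor:connected} can fail without a common maximizing input.

\begin{example}\label{ex:finite}
Let $\mathcal X=\{a,b,c,d,0,1\}$ and $C_0=4/3$ bits. If $X\in\{a,b,c,d\}$, then $Y_r=X$ and $Y_1$ is an erasure symbol. If $X\in\{0,1\}$, then $Y_1=X\oplus Z$ and $Y_r=Z\oplus Z'$, with independent noises $Z\sim\text{Ber}(1/2)$ and $Z'\sim\text{Ber}(1/4)$. This channel is connected. Appendix~\ref{app:finite} shows that $C(0)=R_{PD}=\log_23+2/3$, that the cut-set bound is strictly larger, and that $C'(0)\le2$.
\end{example}

The method also applies to the Gaussian channel.

\begin{theorem}\label{thm:gaussian}
Let $Y_1$ and $Y_r$ be $X$ plus independent Gaussian noises, with a power constraint on each codeword and signal-to-noise ratios $s_1,s_r\in(0,\infty)$. For finite $C_0$, we have $C'(0)=\infty$ if and only if
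\[
C_0>\max\Big\{0,\ \frac12\log\frac{1+s_r}{1+s_1}\Big\}.
\]
For all other $C_0$, the cut-set bound is tight at $C_{CF}=0$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gaussian}.
\end{IEEEproof}

\section{$N$-Relay Network Example}\label{sec:diamond}

We now turn to a case of the general diamond network of \cite[Sec.~II]{KEL}. There are $N\ge2$ relays, whose observations $Y_1,\dots,Y_N$ come from independent copies of one finite-alphabet channel of capacity $C_d$. Each relay has a bit-pipe of rate $C_0$ to the decoder. The CF sees all $N$ observations and sends $K$ to the relays, while the decoder sees only the bit-pipes. Define $F$, $C$, and $C_0^*$ as before, with $C_{BC}=\max_{p(x)}I(X;Y_1,\dots,Y_N)$.

In the 3-relay example of \cite[Sec.~IV]{KEL}, the infinite slope is inherited from a multiple-access channel that benefits from dependent inputs. Bit-pipes offer no such benefit.

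\begin{theorem}\label{thm:diamond}
In this symmetric network, $C'(0)=\infty$ if $C_d/N<C_0<C_0^*$. For all other $C_0$, the capacity does not depend on $C_{CF}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:diamond}.
\end{IEEEproof}

Since $C_0^*\ge C_{BC}/N$, the interval is non-empty whenever $C_{BC}>C_d$.

\appendices

\section{Proof of Theorem~\ref{thm:achievability}}\label{app:achievability}

Information is measured in nats in this appendix. The first lemma bounds what an observation can learn about a letter through a rare event that it does not reveal.

\begin{lemma}\label{lem:rare}
Let $A$ take at most $k$ values, let $B\sim\text{Ber}(q)$ be independent of $A$ with $0<q\le e^{-4}$, and let $V$ be any finite-valued variable. For every $L\ge3$,
\[
I(A;V)\le(4L+1)I(A;V|B=0)+\frac{16L}{\ln(1/q)}I(B;V)+q\Big(4L\sqrt q+\frac{k\ln L}{L}\Big).
\]
\end{lemma}
\begin{IEEEproof}
Split $I(A;V)=\sum_ap(a)D(P_{V|a}\|P_V)$ according to whether $p(a)<1/L$. By independence and the joint convexity of divergence,
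\[
D(P_{V|a}\|P_V)\le D(P_{V|a,B=0}\|P_{V|B=0})+q\ln\frac1{p(a)},
\]
where we used $P_{V|B=1}\ge p(a)P_{V|a,B=1}$. The letters with $p(a)<1/L$ therefore contribute at most $I(A;V|B=0)+qk(\ln L)/L$.

Since $D\le\chi^2$, the other letters contribute at most $L\,\E\|P_{A|V}-P_A\|_2^2$. Let $\beta=P(B=1|V)$, so that $P_{A|V}=(1-\beta)P_{A|V,B=0}+\beta P_{A|V,B=1}$. Then
\[
\E\|P_{A|V}-P_A\|_2^2\le2\E\big[(1-\beta)\|P_{A|V,B=0}-P_A\|_2^2\big]+4\E\beta^2\le4I(A;V|B=0)+4\E\beta^2,
\]
by Pinsker's inequality and $P_{A|B=0}=P_A$.

The binary divergence satisfies $d(\beta\|q)\ge\beta\ln(\beta/q)-\beta$, which is at least $\frac\beta4\ln(1/q)$ when $\beta>\sqrt q$. Thus $\beta^2\le\sqrt q\,\beta+4d(\beta\|q)/\ln(1/q)$ for all $\beta\in[0,1]$. Substituting $\E\beta=q$ and $\E\,d(\beta\|q)=I(B;V)$ completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:redraw}
For all $\eta,w_0>0$ and $k$ there exists $h_0\in(0,w_0]$ such that the following holds for every $n$. Let
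\[
(U,S^n,Y^n,V)\sim p(u,s^n)\Big[\prod_{i=1}^np(y_i|s_i)\Big]p(v|u,y^n),
\]
with $|\mathcal Y|\le k$ and $w=\frac1nI(Y^n;V|U,S^n)\ge w_0$. Then there are a conditional distribution $p(\tilde v|u,s^n,y^n)$ and a number $h\in[h_0,w]$ such that
\begin{gather}
(U,S^n,\tV)\text{ has the same distribution as }(U,S^n,V),\label{same_law}\\
I(Y^n;\tV|U,S^n)=n(w-h),\label{saving}\\
I(S^n;\tV|U,Y^n)<n\eta h.\label{cost}
\end{gather}
\end{lemma}
\begin{IEEEproof}
\emph{Construction:} Let $A^n$ be a conditionally independent copy of $Y^n$ given $(U,S^n)$. Let $T\subseteq[n]$ contain each index independently with probability $t$, and let $B^n$ be i.i.d.\ $\text{Ber}(q)$. Take $T$, $B^n$, and $(U,S^n,Y^n,A^n)$ mutually independent. Put $E=\{i\in T:B_i=1\}$ and $\epsilon=qt$, and define
\[
\tY_i=\begin{cases}A_i,&i\in E,\\Y_i,&i\notin E.\end{cases}
\]
Draw $\tV$ from $p(v|U,\tY^n)$. For every value of $E$, the tuple $(U,S^n,\tY^n,\tV)$ is distributed as $(U,S^n,Y^n,V)$. This gives \eqref{same_law}. Define $h$ by \eqref{saving}, so that $h\le w$.

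\emph{Lower bound on $h$:} Given $(U,S^n,E)$, the discarded symbols $Y_E$ are independent of $(\tY^n,\tV)$. Also, the $Y_i$ are independent given $(U,S^n)$. Hence
\begin{align*}
I(Y^n;\tV|U,S^n)&\le I(Y^n;\tV|U,S^n,E)=\sum_eP(E=e)\,I(Y_{[n]\setminus e};V|U,S^n)\\
&\le\sum_eP(E=e)\sum_{i\notin e}I(Y_i;V|U,S^n,Y^{i-1})=(1-\epsilon)nw.
\end{align*}
It follows that
\begin{equation}\label{h_lower}
h\ge\epsilon w_0.
\end{equation}

\emph{Information about the redrawn positions:} Write $O=(U,Y^n)$ and $G_i=(O,A_{T\cap[i-1]})$. An information term involving $G_i$ or $A_T$ is computed for a fixed value of $T$, and $\E_T$ averages over that value. The sequence $\tY^n$ is a function of $(Y^n,A^n,T,B^n)$, and $\tV$ depends on these only through $(U,\tY^n)$. So $nw=I(Y^n,A^n,T,B^n;\tV|U,S^n)$, and
\begin{equation}\label{positions}
nh=I(A^n,T,B^n;\tV|O,S^n)\ge I(B^n;\tV|O,S^n,A^n,T)\ge\E_T\sum_{i\in T}I(B_i;\tV|G_i).
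\end{equation}
The last step holds because the $B_i$ are independent of each other and of $(O,S^n,A^n,T)$.

\emph{Upper bound on the cooperation rate:} Let $c=\frac1nI(S^n;\tV|O)$. The set $T$ is independent of $(O,S^n)$, and $S^n-A_T-\tV$ is a Markov chain given $(O,T)$. Therefore
\begin{equation}\label{chain}
nc\le\E_T\,I(A_T;\tV|O)=\E_T\sum_{i\in T}I(A_i;\tV|G_i).
\end{equation}
Define
\[
d_i=I(A_i;A_{T\setminus[i]}|G_i),\qquad\Delta(t)=\frac1n\E_T\sum_{i\in T}d_i.
\]
When $B_i=0$, the variable $\tV$ is generated from $(O,A_{T\setminus\{i\}})$ and independent randomness, so $I(A_i;\tV|G_i,B_i=0)\le d_i$. Apply Lemma~\ref{lem:rare} to $(A_i,B_i,\tV)$ for each value of $(T,G_i)$. Summing and using \eqref{positions} gives
\begin{equation}\label{c_upper}
c\le(4L+1)\Delta(t)+\frac{16L}{\ln(1/q)}\,h+\epsilon\Big(4L\sqrt q+\frac{k\ln L}L\Big).
\end{equation}

\emph{Choice of $t$:} Let $g(t)=\frac1n\E_TI(S^n;A_T|O)$, a polynomial in $t$. Since $A^n$ is a memoryless output of $S^n$,
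\begin{equation}\label{Gamma}
0\le\frac{g(t)}t\le\frac1n\sum_{i=1}^nI(S_i;A_i)\le\Gamma,\qquad\text{where }\Gamma=\ln k.
\end{equation}
Differentiating in the inclusion probability of each index gives
\[
ntg'(t)=\E_T\sum_{i\in T}I(S^n;A_i|O,A_{T\setminus\{i\}}).
\]
The $A_i$ are independent given $(O,S^n)$. Expanding $I(A_i;S^n,A_{T\setminus[i]}|G_i)$ in both orders thus gives
\[
d_i=I(S^n;A_i|G_i)-I(S^n;A_i|O,A_{T\setminus\{i\}}).
\]
Consequently $\Delta(t)=g(t)-tg'(t)=-t^2(g(t)/t)'$. For any $t_0\in(0,1)$,
\[
\int_{t_0}^1\frac{\Delta(t)}t\,\frac{dt}t=\frac{g(t_0)}{t_0}-g(1)\le\Gamma.
\]
We may therefore choose $t\in[t_0,1]$ with $\Delta(t)\le t\Gamma/\ln(1/t_0)$.

\emph{Choice of constants:} Fix $\xi>0$ with $\xi(1+3/w_0)<\eta$. Choose $L\ge3$, then $q\le e^{-4}$, then $t_0$, so that
\[
\frac{k\ln L}L\le\xi,\qquad\max\Big\{4L\sqrt q,\frac{16L}{\ln(1/q)}\Big\}\le\xi,\qquad\frac{(4L+1)\Gamma}{q\ln(1/t_0)}\le\xi.
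\]
These choices depend only on $\eta$, $w_0$, and $k$. By \eqref{c_upper} and \eqref{h_lower}, $c\le\xi h+3\xi\epsilon<\eta h$, which is \eqref{cost}. Finally, $h\ge h_0:=qt_0w_0$.
\end{IEEEproof}

To prove the theorem, we use the coding result \cite[Thm.~1]{KEL}. It gives $F(C_0,C_{CF})\ge R$ whenever, for some $p(u,x)p(y_1,y_r|x)p(v|u,x,y_1,y_r)$,
\begin{align}
R&\le I(U;Y_r)+\min\{I(X;Y_1,Y_r|U),I(X;Y_1,V|U)\},\label{kel1}\\
R&\le\min\{I(U;Y_1),I(U;Y_r)\}+I(X;Y_1|U)+I(V;X,Y_1|U)-I(V;Y_r|U)+C_0,\label{kel2}\\
C_{CF}&>I(X,Y_1;V|U,Y_r).\label{kel3}
\end{align}

\emph{Coding step:} Apply Lemma~\ref{lem:redraw} with $S_i=(X_i,Y_{1i})$ and $Y_i=Y_{ri}$. We verify \eqref{kel1}--\eqref{kel3} for the $n$-fold channel, with auxiliary $\tV$, message rate $nR$, link rate $n(C_0-h)\ge0$, and CF rate $n\eta h$. By \eqref{same_law} and data processing,
\[
I(X^n;Y_1^n,\tV|U)=I(X^n;Y_1^n,V|U)\le I(X^n;Y_1^n,Y_r^n|U),
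\]
so \eqref{pdc1} gives \eqref{kel1}. By \eqref{saving},
\[
I(\tV;S^n|U)-I(\tV;Y^n|U)=I(\tV;S^n|U,Y^n)-I(\tV;Y^n|U,S^n)\ge n(h-w),
\]
so \eqref{pdc2} gives \eqref{kel2}. Condition \eqref{kel3} is \eqref{cost}. Hence $F(C_0-h,\eta h)\ge R$. Since also $F(C_0,0)\ge R$ and $h_0\le h$, concavity gives $F(C_0-h_0,\eta h_0)\ge R$.

\section{Proof of Theorem~\ref{thm:slope}}\label{app:slope}

We first convert a saving in link rate into a gain in capacity. Only the monotonicity and concavity of $F$ are used.

\begin{lemma}\label{lem:convert}
Suppose $F(a,0)>C(0)$ for some $a>C_0$. Suppose also that for every $\eta>0$ there is $h\in(0,C_0]$ with $F(C_0-h,\eta h)\ge C(0)$. Then $C'(0)=\infty$.
\end{lemma}
\begin{IEEEproof}
Let $\theta=h/(a-C_0+h)$ and $\delta=(1-\theta)\eta h$. Then $(C_0,\delta)=(1-\theta)(C_0-h,\eta h)+\theta(a,0)$, so
\[
C'(0)\ge\frac{C(\delta)-C(0)}\delta\ge\frac{\theta\,[F(a,0)-C(0)]}\delta=\frac{F(a,0)-C(0)}{\eta\,(a-C_0)}.
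\]
Let $\eta\to0$.
\end{IEEEproof}

The first hypothesis of the lemma holds whenever $C(0)<C_{BC}$.

\emph{Statement 2:} The claim is immediate if $R<C(0)$. Otherwise $R=C(0)\ge C_d$. Since \eqref{pdc2} implies $R\le C_d+C_0-w$, we have $w\le C_0$. Now apply Thm.~\ref{thm:achievability} with $w_0=w$, followed by Lemma~\ref{lem:convert}.

\emph{Statement 1:} Abbreviate $Y=Y_r$ and $Z=Y_1$. By Fano's inequality, there is a sequence of codes without cooperation for which $R_n=\frac1nI(X^n;Z^n,J)$ satisfies $\liminf R_n\ge C(0)$. Let $w_n=\frac1nH(J|X^n,Z^n)\le C_0$. Then
\begin{equation}\label{code_rate}
nR_n=I(X^n;Z^n)+H(J|Z^n)-nw_n\le I(X^n;Z^n)+n(C_0-w_n).
\end{equation}
So each $R<C(0)$ satisfies \eqref{pdc1}--\eqref{pdc2} for large $n$, with constant $U$, $V=J$, and $w=w_n$.

Suppose $w_n\ge w_0>0$ along a subsequence. For each $\eta$, Thm.~\ref{thm:achievability} gives a single $h_0$ with $F(C_0-h_0,\eta h_0)\ge R$ for all $R<C(0)$. Lemma~\ref{lem:convert} then yields $C'(0)=\infty$.

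It remains to show that $w_n\to0$ forces $C(0)\le R_D$. Let $U_i=(J,Y^{i-1},Z_{i+1}^n)$, let $Q$ be independent and uniform on $[n]$, and set $U=(U_Q,Q)$ and $(X,Y,Z)=(X_Q,Y_Q,Z_Q)$. Telescoping gives
\[
H(Z^n|J)-H(Y^n|J)=\sum_i\big[H(Y^{i-1},Z_i^n|J)-H(Y^i,Z_{i+1}^n|J)\big]=n[H(Z|U)-H(Y|U)].
\]
Since $J$ is a function of $Y^n$,
\begin{align*}
nR_n&\le H(J)+H(Z^n|J)-H(Z^n|X^n)\\
&=H(Y^n)+H(Z^n|J)-H(Y^n|J)-nH(Z|X)\\
&\le n[I(X;Z)+I(U;Y)-I(U;Z)].
\end{align*}
By \eqref{code_rate}, we also have $R_n\le I(X;Z)+C_0$. Given $(X_i,Y_i)$, the symbol $Z_i$ is independent of $U_i$, and its law does not depend on $i$. So $I(U;Z|X,Y)=0$. Memorylessness also gives
\[
I(U;Y|X,Z)=\frac1n\sum_iI(U_i;Y_i|X_i,Z_i)\le\frac1n\sum_iI(J;Y_i|X^n,Z^n,Y^{i-1})=w_n.
\]
By the support lemma \cite[App.~C]{EK}, we may reduce $U$ to the alphabet size in \eqref{RD} while preserving $p(x,y,z)$, $H(Z|U)-H(Y|U)$, $H(Z|X,Y,U)$, and $H(Y|X,Z,U)$. A subsequence of the resulting distributions converges. If $w_n\to0$, its limit satisfies \eqref{double_markov}, and the two bounds on $R_n$ give $C(0)\le R_D$.

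\section{Proof of Corollary~\ref{cor:connected}}\label{app:connected}

Under \eqref{double_markov}, $p(u|x,y_1,y_r)=p(u|x,y_1)=p(u|x,y_r)$ on the support. For fixed $x$, this probability is therefore equal on any two edges that share a vertex. By connectedness it depends only on $u$ and $x$. Thus \eqref{double_markov} is equivalent to the Markov chain $U-X-(Y_1,Y_r)$. Under this chain $I(X;Y_1)-I(U;Y_1)=I(X;Y_1|U)$, so $R_D=R_{PD}$. The first claim follows from $R_{PD}\le C(0)\le C_{BC}$ and Thm.~\ref{thm:slope}.

With a common maximizing input, $R_{PD}=\min\{C_{pd},C_d+C_0\}$. If condition 3 holds, strict monotonicity gives
\[
C_{BC}>C(0)>F(C_{pd}-C_d,0)\ge C_{pd}=R_{PD},
\]
so condition 1 holds. Condition 1 implies condition 2 by \eqref{cutset}. If condition 3 fails, then $C(0)$ equals $C_d+C_0$ or $C_{BC}$. In either case the cut-set bound is tight, so condition 2 fails.

\section{Proof of Theorem~\ref{thm:gaussian}}\label{app:gaussian}

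We use the following result of Liu and \"Ozg\"ur \cite[Lemmas~4 and~8]{LO}. Let $Y^n$ and $\bar Y^n$ be conditionally independent outputs of the same memoryless channel with input $X^n$, and let $J$ be a finite-valued function of $Y^n$. If the channel is discrete or additive Gaussian, there is a constant $b$, depending only on the channel, such that
\begin{equation}\label{LO_bound}
H(J|\bar Y^n)\le nbs+\frac{H(J|X^n)}{1-e^{-s}}\qquad\text{for all }s>0.
\end{equation}
In particular, $H(J|X^n)=o(n)$ implies $H(J|\bar Y^n)=o(n)$.

Let $C_r=\frac12\log(1+s_r)$ and $a_0=\max\{0,C_r-C_d\}$. For $C_0\le a_0$, decode-forward or direct transmission achieves $C_d+C_0$. The cut-set bound is then tight, and $C'(0)\le1$.

Now let $C_0>a_0$, and define $s_0$ by $C_0=\frac12\log(1+s_0)$. In this range, \cite[Prop.~2]{EGN} gives
\[
C(0)\le\frac12\log\Big(1+s_1+\frac{s_r(1+s_1)s_0}{(1+s_1)s_0+s_1}\Big)<\frac12\log(1+s_1+s_r)=C_{BC}.
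\]
Compress-forward gives $F(a,0)\to C_{BC}$ as $a\to\infty$. So the first hypothesis of Lemma~\ref{lem:convert} holds, and by concavity $C(0)>F(a_0,0)=\max\{C_d,C_r\}$.

\emph{The penalty does not vanish:} Take codes as in Appendix~\ref{app:slope}. Here $w_n=\frac1nH(J|X^n)$. Let $Y_*^n$ be an output of the better of the two channels, independent of $Y_r^n$ given $X^n$. Both $Y_1^n$ and a conditionally independent copy $\bar Y^n$ of $Y_r^n$ can be simulated from $Y_*^n$ by adding noise. Hence
\[
nR_n\le I(X^n;Y_*^n,J)\le n\max\{C_d,C_r\}+H(J|\bar Y^n).
\]
By \eqref{LO_bound}, $w_n\to0$ is impossible. So $w_n\ge w_0>0$ along a subsequence.

\emph{Extension of Lemma~\ref{lem:redraw}:} We prove the lemma for constant $U$, $S^n=X^n$, $Y^n=Y_r^n$, and $V=J$, with $h_0$ depending only on $\eta$, $w_0$, and $s_r$. Work in nats, and scale the relay noise to unit variance. Let $A_i$ be $X_i$ plus fresh $\mathcal N(0,\frac12)$ noise, and let $\bar Y_i$ be $A_i$ plus further $\mathcal N(0,\frac12)$ noise. For $i\in E$, set $\tY_i=\bar Y_i$.

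The proofs of \eqref{same_law}, \eqref{h_lower}, \eqref{positions}, and \eqref{chain} carry over, with $\bar Y^n$ listed beside $A^n$ in the equality of \eqref{positions}. So does the choice of $t$, with $\Gamma=\frac12\ln(1+2s_r)$ in \eqref{Gamma}. Only the use of Lemma~\ref{lem:rare} needs a finite alphabet.

For an integer $m$, quantize $A_i$ to $\hat A_i$ using cells of length $1/m$ on $[-m,m]$ and one further cell for the complement. Then
\[
I(A_i;\tV|G_i)=I(\hat A_i;\tV|G_i)+I(A_i;\tV|G_i,\hat A_i).
\]
Lemma~\ref{lem:rare} bounds the first term as before, with $k=2m^2+1$. For the second, condition on $B_i$, which is independent of $(A_i,G_i)$. Data processing gives
\begin{align*}
I(A_i;\tV|G_i,\hat A_i)&\le(1-q)I(A_i;A_{T\setminus[i]}|G_i,\hat A_i)+qI(A_i;A_{T\setminus[i]},\bar Y_i|G_i,\hat A_i)\\
&\le d_i+qI(A_i;\bar Y_i|\hat A_i),
\end{align*}
since $\bar Y_i$ depends on the other variables here only through $A_i$. By the Gaussian capacity bound, $\ln(1+x)\le\sqrt x$, and Chebyshev's inequality,
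\[
I(A_i;\bar Y_i|\hat A_i)\le\E\sqrt{\operatorname{Var}(A_i|\hat A_i)}\le\frac1m+\sqrt{P(|A_i|>m)\,\E A_i^2}\le\frac{1+\E A_i^2}m.
\]
The right side of \eqref{c_upper} therefore grows by at most $\Delta(t)+\epsilon(2+s_r)/m$. Take $\xi(1+4/w_0)<\eta$ and $m\ge(2+s_r)/\xi$. Then choose $L$, $q$, and $t_0$ as before, with $4L+2$ in place of $4L+1$. This proves \eqref{cost}.

\emph{Coding:} Given $X^n$, the sequence $Y_1^n$ is independent of $(Y_r^n,V,\tV)$. So \eqref{same_law}--\eqref{cost} also hold with $S^n=(X^n,Y_1^n)$, and the coding step of Appendix~\ref{app:achievability} verifies \eqref{kel1}--\eqref{kel3}. Each term in these conditions is a mutual information, or a difference of two, in which one argument is the finite-valued $X^n$ or $\tV$. Each is therefore the limit of its values under increasingly fine finite quantization of $Y_1^n$ and $Y_r^n$.

Apply the coding result to the quantized channels, whose input letters are codewords meeting the power constraint, and pass to the limit. As before, we get $F(C_0-h_0,\eta h_0)\ge R$ for every $R<C(0)$. Lemma~\ref{lem:convert} completes the proof.

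\section{Analysis of Example~\ref{ex:finite}}\label{app:finite}

Information is in bits. Let $U=X$ if $X\in\{a,b,c,d\}$, and let $U$ take a fifth value otherwise. Give $\{a,b,c,d\}$ total probability $\alpha$, with $X$ uniform within each group. Then
\[
I(X;Y_1)=H(\alpha),\quad I(U;Y_r)=H(\alpha)+2\alpha,\quad I(X;Y_1,Y_r)=H(\alpha)+2\alpha+(1-\alpha)(1-H(\tfrac14)).
\]
At $\alpha=2/3$, partial decode-forward achieves $H(2/3)+4/3=\log_23+2/3$. For $\alpha$ slightly below $2/3$, both terms of the cut-set bound exceed this value.

For the converse, take any code with CF rate $\delta$. Let $\alpha$ be the expected fraction of inputs in $\{a,b,c,d\}$. Put $W=(J,K)$, $nw=H(W|X^n,Y_1^n)$, and $n\iota=I(W;Y_1^n|X^n)$. As in \eqref{code_rate},
\begin{equation}\label{ex_first}
\tfrac1nI(X^n;Y_1^n,W)\le H(\alpha)+\tfrac43+\delta-w.
\end{equation}
Given $U^n$, each of $Y_r^n$ and $Y_1^n$ is separately independent of $X^n$. Hence $I(X^n;W|U^n)\le n\delta$ and $I(X^n;Y_1^n|U^n,W)\le n\iota$. Adding $H(U^n)$ gives
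\begin{equation}\label{ex_second}
\tfrac1nI(X^n;Y_1^n,W)\le H(\alpha)+2\alpha+\delta+\iota.
\end{equation}

For i.i.d.\ pairs of uniform bits $(A_i,B_i)$ with correlation $\rho\ge0$, hypercontractivity in information form \cite{Nair} states that
\[
I(W;A^m)+I(W;B^m)\le(1+\rho)I(W;A^m,B^m)
\]
for every $W$. Given $X^n$, the non-constant output pairs are of this form with $\rho=1/2$, after relabeling. Moreover, $H(W|X^n)=n(\iota+w)$ and $H(W|X^n,Y_r^n)\le n\delta$. Thus $\iota+(\iota+w-\delta)\le\frac32(\iota+w)$, that is, $\iota\le w+2\delta$. Averaging \eqref{ex_first} and \eqref{ex_second} and applying Fano's inequality gives
\[
C(\delta)\le\max_\alpha\,[H(\alpha)+\alpha]+\tfrac23+2\delta=\log_23+\tfrac23+2\delta.
\]

\section{Proof of Theorem~\ref{thm:diamond}}\label{app:diamond}

For every CF rate, the capacity is at most $\min\{NC_0,C_{BC}\}$. If $C_0\le C_d/N$, each relay can decode the message and forward a different part of it, achieving $NC_0$. If $C_0\ge C_0^*$, then $C(0)=C_{BC}$. In both cases the capacity is constant in $C_{CF}$.

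Otherwise, strict monotonicity gives $C_d<C(0)<C_{BC}$. Take codes without cooperation whose relay messages satisfy $\liminf\frac1nI(X^n;J_1,\dots,J_N)\ge C(0)$. We have
\[
I(X^n;J_1,\dots,J_N)\le nC_d+\sum_{j=2}^NH(J_j|Y_1^n).
\]
By \eqref{LO_bound}, the entropies $H(J_j|X^n)$ cannot all be $o(n)$. After relabeling and passing to a subsequence, $\frac1nH(J_N|X^n)\ge w_0>0$.

Fix $\eta\in(0,1)$ and $R<C(0)$. Apply Lemma~\ref{lem:redraw} with $\eta/(2N)$ in place of $\eta$, constant $U$, $S^n=X^n$, $Y^n=Y_N^n$, and $V=J_N$. Regard one block as one use of a relay channel with input $X^n$, relay observation $Y_N^n$, and direct observation $Z=(J_1,\dots,J_{N-1})$. The CF can compute $Z$.

Given $X^n$, the variable $Z$ is independent of $(Y_N^n,V,\tV)$. So \eqref{same_law}--\eqref{cost} hold with $(X^n,Z)$ in place of $S^n$, and \eqref{code_rate} holds with $Z$ in place of $Z^n$. For large $n$, the coding step of Appendix~\ref{app:achievability} therefore achieves $R$ with link rate $C_0-h$ at relay $N$ and CF rate $\eta h/(2N)$, provided the decoder learns $K$.

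Relay $N$ forwards $K$, which brings its rate to at most $C_0-h/2$. By symmetry, we can rotate this role among the relays. This gives
\[
F\Big(C_0-\frac h{2N},\ \frac{\eta h}{2N}\Big)\ge R.
\]
By concavity we may replace $h$ with $h_0$, which does not depend on $R$. Letting $R\to C(0)$ and applying Lemma~\ref{lem:convert} gives $C'(0)=\infty$.

\end{document}
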